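# Feedback Pricing with Financial Milestones: Regret and Revenue Headroom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who does not know the demand curve prices a fixed stock and pays penalties for missing sales and revenue milestones. Besbes and Maglaras (2012) proved that, at scale $n$, a feedback policy loses $O(\sqrt n\log^2 n)$ against the optimal informed policy. We keep their price update and change the review times. We work under their assumptions (scarce stock, feasible targets, large penalties, regular demand), with known bounds on the model constants. The regret is then $O(\sqrt n)$. It is $o(\sqrt n)$ on each fixed instance with positive *headroom* $\gamma$, the gap between the optimal deterministic revenue and the largest revenue target. If the revenue function is also strongly concave with a Lipschitz derivative, the regret is $O(\log n+\sqrt n\,e^{-cn\gamma^2})$, uniformly over feasible targets and with no nondegeneracy condition. A worst-case lower bound of the same form, with different constants, holds on instances with two milestones and linear demand.

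*Key words:* revenue management; dynamic pricing; milestones; feedback; regret; degeneracy

## 1. Introduction

A developer who sells apartments under a construction loan must show the lender a given amount of sales and revenue by given dates. A natural response is to compare the current pace of sales with the pace these commitments require, and to move the price accordingly. Besbes and Maglaras (2012), henceforth BM, justified this practice. Their main result, Theorem 2, says that tracking the most demanding future milestone earns a fraction $1-O(n^{-1/2}\log^2 n)$ of the optimal value when the stock, the targets, and the horizon are proportional to $n$.

How much of this loss is due to not knowing demand? BM's proof compares the policy with a deterministic relaxation, so it also charges the policy for randomness that an informed seller could not avoid. That charge can be of order $\sqrt n$. This paper separates the two effects. For smooth, strongly concave revenue, the worst-case cost of not knowing demand is logarithmic unless a revenue target asks for almost everything the project can earn. In that case it can be of order $\sqrt n$ under every policy.

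### 1.1. Main Results and Contributions

Regret is the expected loss against the optimal policy that knows demand. The headroom $\gamma\ge0$ is the optimal deterministic revenue minus the largest revenue target, both at unit scale.

First, we give one policy with three guarantees (Theorem 1). Under BM's assumptions, its regret is $O(\sqrt n)$, and it is $o(\sqrt n)$ on every fixed instance with $\gamma>0$. With two-sided curvature bounds on the revenue function, its regret is
$$O\big(\log n+\sqrt n\,e^{-cn\gamma^2}\big).$$
For fixed $\gamma>0$, the performance ratio is then $1-O(n^{-1}\log n)$. The policy uses bounds on the model constants, does not use $\gamma$, and changes the price $O(\log n)$ times.

Second, we identify the $\sqrt n$ term in the optimal informed value when $\gamma>0$ (Corollary 1). It is nonzero exactly when a sales target and a revenue target bind together at a date where the deterministic price rises. On such instances, no comparison with the deterministic relaxation can prove $o(\sqrt n)$ regret.

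Third, both terms in the displayed bound are necessary in the worst case, up to constants, including the one in the exponent (Theorem 2). With little headroom, an informed seller may deliberately miss an early sales target to protect a later revenue target. An uninformed seller cannot tell when to do so.

### 1.2. Literature Review

The model, the deterministic solution, and the price update are due to BM, who build on Gallego and van Ryzin (1994). We know of no later improvement of their bound for problems with milestones.

Without milestones, pricing a finite stock under unknown demand was studied by Besbes and Zeevi (2009). Wang et al. (2014) obtained regret $\sqrt n$ up to logarithms, and Lei et al. (2014) removed the logarithms. The square-root lower bounds in that literature concern finding an unconstrained revenue maximizer, a case that BM's assumptions exclude. Tracking a target is instead a root-finding problem. Its logarithmic cost goes back to Lai and Robbins (1979), and Jia et al. (2014) apply this idea to pricing. Broder and Rusmevichientong (2012) prove logarithmic upper and lower bounds for well-separated parametric demand.

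With known demand and no milestones, Jasin (2014) obtained logarithmic loss against the deterministic relaxation. Wang and Wang (2022) obtained constant loss against the optimal policy, away from boundary cases. Our use of shrinking review periods before a deadline comes from Jasin and Kumar (2012) and Jasin (2014). Growing periods after a milestone already appear in BM.

Degenerate problems call for finer benchmarks. Yan et al. (2024) use a Gaussian approximation for restless bandits. Closest to our analysis, Li et al. (2026) study assortment control with known demand through the expected minimum of dual bounds under a Gaussian perturbation. Our benchmark in §3.2 has the same form, and we justify it by Lindeberg's replacement method. What we add is its construction for milestones, a proof that feedback approaches it without knowing demand, and the dependence of regret on headroom.

## 2. Model

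Customers arrive as a Poisson process of rate $\Lambda$. Their willingness-to-pay values are independent with distribution $F$. At price $p$, sales therefore occur at rate $\lambda(p)=\Lambda\bar F(p)$, where $\bar F=1-F$. Cumulative sales and revenue are $S(t)$ and $R(t)$. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

### 2.1. Financial Constraints

Fix dates $0=\tau_0<\dots<\tau_m=T$, a capacity $C$, sales targets $\xi_i\in[0,C]$, and revenue targets $\zeta_i\ge0$. At scale $n$, the dates are $T_i=n\tau_i$ and the stock is $nC$, which we take to be an integer. The total penalty is
$$Z=\sum_{i=1}^m\big[\beta_{1,i}(n\xi_i-S(T_i))^++\beta_{2,i}(n\zeta_i-R(T_i))^+\big].$$

### 2.2. Objective

A policy $\pi$ chooses prices from past sales, possibly with randomization, subject to $S(T_m)\le nC$. Its value is $J_n^\pi=\mathbb E[R(T_m)-Z]$. Let $J_n^*$ be the supremum over policies that know $(\Lambda,F)$. The regret of $\pi$ is $J_n^*-J_n^\pi$.

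The first three assumptions are BM's.

**Assumption 1.** $F$ is supported in $[0,\bar p]$ and is continuously differentiable there.

As in BM, $\bar F$ has an inverse $\psi$, and $r(\lambda)=\lambda\psi(\lambda/\Lambda)$ is the revenue rate. Let $\lambda^*$ maximize $r$, and let $p^*$ be the corresponding price.

**Assumption 2.** The function $r$ is strictly concave. For some $\sigma>0$ and all $i$, we have $\max\{C/T,\xi_i/\tau_i\}\le\lambda^*-\sigma$ and $\zeta_i/\tau_i\le r(\lambda^*)-\sigma$.

**Assumption 3.** $0<\underline K\le F'\le\bar K$ on $[p^*,\bar p]$, and $r'(\lambda^*-\sigma/2)\ge\underline\kappa>0$.

The deterministic problem at unit scale is
$$J^d=\max\Big\{\int_0^T r(\lambda_t)\,dt:\ \int_0^{\tau_i}\lambda_t\,dt\ge\xi_i,\ \int_0^{\tau_i}r(\lambda_t)\,dt\ge\zeta_i\ \ \forall i,\ \int_0^T\lambda_t\,dt\le C\Big\}.\tag{1}$$
Put $\kappa=\min\{1,\underline\kappa\}$ and $P=\max\{1,\bar p\}$. Our **standing assumptions** are those of BM's Theorem 2: Assumptions 1–3 hold, (1) is feasible, and every penalty parameter exceeds $\bar p/\kappa$. The headroom is
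$$\gamma=J^d-\max_i\zeta_i\ge0 .$$

The next assumption is used only where stated.

**Assumption 4.** For some $\underline\mu,\bar\mu>0$ and all $0\le\lambda\le\lambda'\le\lambda^*$,
$$\underline\mu(\lambda'-\lambda)\le r'(\lambda)-r'(\lambda')\le\bar\mu(\lambda'-\lambda).$$

Since $r'(\lambda(p))=p-\bar F(p)/F'(p)$, this holds if $F$ has a Lipschitz density and a nondecreasing hazard rate on $[p^*,\bar p]$.

The seller knows neither $\Lambda$ nor $F$. For tuning, she knows $\bar p$, the constants in Assumptions 2 and 3, and bounds $0<\underline\Lambda\le\Lambda\le\bar\Lambda$.

Positive constants $c,\mathscr C$, and those implicit in $\lesssim$ and $\asymp$, depend only on these quantities, the dates, and the penalties. Under Assumption 4 they may also depend on $\underline\mu,\bar\mu$. They do not otherwise depend on $\Lambda$, $F$, $C$, the targets, or $n$. Statements with $o(\cdot)$ refer to a fixed instance.

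## 3. Analysis of the Full Information Problem

### 3.1. The Deterministic Pricing Policy

Write $Y_i=n\zeta_i$ for all $i$, $X_i=n\xi_i$ for $i<m$, and $X_m=nC$. Thus selling out is treated as the last sales target.

We use the following result of BM (Theorem 1 and Corollary 1). At scale $n$, problem (1) has an optimal path $(\tilde S,\tilde R)$ with a constant rate $\tilde\lambda_i$ on each interval $[T_{i-1},T_i)$, and $\tilde\lambda_1\ge\dots\ge\tilde\lambda_m$. The rate $\tilde\lambda_i$ is the least $\lambda\in[0,\lambda^*]$ such that
$$\tilde S(T_{i-1})+\lambda(T_j-T_{i-1})\ge X_j,\qquad \tilde R(T_{i-1})+r(\lambda)(T_j-T_{i-1})\ge Y_j\qquad(j\ge i).\tag{2}$$
In particular, $\tilde S(T_m)=nC$ and $\tilde R(T_m)=nJ^d$.

Set $\tilde\lambda_{m+1}=0$, let $\tilde p_i$ be the price that induces $\tilde\lambda_i$, and define
$$d_i=\tilde\lambda_i-\tilde\lambda_{i+1},\qquad g_i=r'(\tilde\lambda_i),\qquad \sigma'=\frac{\sigma}{2P},\qquad\bar\lambda=\tilde\lambda_1+\sigma'.$$

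**Lemma 1.** *Under the standing assumptions:*

*(a) $\bar\lambda<\lambda^*$, and $\kappa\le r'\le\bar p$ on $[0,\bar\lambda]$. Hence $\kappa\le g_1\le\dots\le g_{m+1}=\bar p$.*

*(b) Let $c_0=\min_i(\tau_i-\tau_{i-1})/T$. For $t\in[T_{i-1},T_i)$ and $j>i$,*
$$\frac{X_j-\tilde S(t)}{T_j-t}\le\tilde\lambda_i-c_0d_i,\qquad \frac{Y_j-\tilde R(t)}{T_j-t}\le r(\tilde\lambda_i)-c_0\kappa d_i .$$

*(c) If $d_i>0$, then $\tilde S(T_i)=X_i$ or $\tilde R(T_i)=Y_i$.*

### 3.2. A Sharper Upper Bound on the Stochastic Problem

At each date, either target may turn out to be the tighter one. We build multipliers for every pattern $y\in\{\mathsf s,\mathsf r\}^m$, where $\mathsf s$ selects sales and $\mathsf r$ selects revenue. Start from $w_{m+1}=1$ and work backward:
$$(w_i,a_i,b_i)=\begin{cases}\big(w_{i+1},\ w_{i+1}(g_{i+1}-g_i),\ 0\big),&y_i=\mathsf s,\\[2pt] \big(w_{i+1}g_{i+1}/g_i,\ 0,\ w_{i+1}(g_{i+1}-g_i)/g_i\big),&y_i=\mathsf r.\end{cases}$$
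We add a superscript $y$ when needed. The associated Lagrangian is
$$\mathcal L_y=R(T_m)-\bar p\,(S(T_m)-X_m)+\sum_i\big[a_i(S(T_i)-X_i)+b_i(R(T_i)-Y_i)\big].$$
Let $\tilde{\mathcal L}_y$ be its value on $(\tilde S,\tilde R)$. Feasibility and Lemma 1(c) give $\min_y\tilde{\mathcal L}_y=nJ^d$.

Put $v_i=\tilde\lambda_i(\tilde p_i-g_i)^2$. Let $N_1,\dots,N_m$ be centered normal variables with variances $v_i(T_i-T_{i-1})$, independent of each other and of everything else. Our benchmark is
$$J_n^g=\mathbb E H(N),\qquad H(x)=\min_y\Big\{\tilde{\mathcal L}_y+\sum_iw_i^yx_i\Big\}.$$

Consider any nonanticipating price process, with or without the stock limit, and write $\lambda_t=\lambda(p(t))$. Let $D_i(\lambda)=r(\tilde\lambda_i)+g_i(\lambda-\tilde\lambda_i)-r(\lambda)\ge0$. Define
$$M_i=\int_{T_{i-1}}^{T_i}(p(t)-g_i)(dS(t)-\lambda_t\,dt),\qquad B_i=\int_{T_{i-1}}^{T_i}D_i(\lambda_t)\,dt,$$
$$G_i=\min\{S(T_i)-X_i,\ R(T_i)-Y_i\},\qquad Q=\sum_i\mathbb E\int_{T_{i-1}}^{T_i}(\lambda_t-\tilde\lambda_i)^2dt .$$
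Finally, define the relaxed payoff
$$\Pi=R(T_m)-\bar p\,(S(T_m)-X_m)^+-\sum_{i<m}\beta_{1,i}(X_i-S(T_i))^+-\sum_{i\le m}\beta_{2,i}(Y_i-R(T_i))^+ .$$
When the stock limit is respected, $R(T_m)-Z\le\Pi$.

**Lemma 2 (Pathwise Bounds).** *Under the standing assumptions, $1\le w_i^y\le\bar p/\kappa$, and*
$$H(M)-\mathscr C\sum_i\big[B_i+(g_{i+1}-g_i)G_i^++G_i^-\big]\ \le\ \Pi\ \le\ H(M)-\sum_iB_i .$$

The law of $M$ depends on the policy. The next lemma limits this dependence.

**Lemma 3 (Gaussian Replacement).** *Let the standing assumptions hold, and let $A\ge1$. If $f$ is a random 1-Lipschitz function determined by the history at $T_{i-1}$, then*
$$\big|\mathbb E[f(M_i)-f(N_i)]\big|\lesssim Q/A+A\log(2+n/A^2).$$
*The same bound holds for $|\mathbb EH(M)-J_n^g|$.*

**Proposition 1.** *Under the standing assumptions, $J_n^*\le nJ^d$ and $J_n^*\le J_n^g+o(\sqrt n)$. If Assumption 4 also holds, then $J_n^*\le J_n^g+\mathscr C\log n$ for $n\ge2$.*

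## 4. The Unknown Demand Setting

### 4.1. The Feedback Pricing Policy

Interval $i$ has review times $T_{i-1}=t_0<\dots<t_{k^*+1}=T_i$, specified in §4.2.2. We suppress their dependence on $i$ and put $\delta_k=t_{k+1}-t_k$. The gain is $\alpha=1/(P\bar\Lambda\bar K)$.

> **Policy $\pi_f$.** Start at price $\bar p$. For $i=1,\dots,m$ and $k=0,\dots,k^*$:
>
> 1. **Pricing.** Post $p_k$ on $(t_k,t_{k+1}]$. If $k=k^*$, carry this price into the next interval and skip Steps 2–4.
> 2. **Estimation.** Set $\hat\lambda_k=(S(t_{k+1})-S(t_k))/\delta_k$.
> 3. **Required rates.** At $t=t_{k+1}$, compute
> $$u^{\mathsf s}=\max_{j\ge i}\frac{(X_j-S(t))^+}{T_j-t},\qquad u^{\mathsf r}=\max_{j\ge i}\frac{Y_j-R(t)}{T_j-t}.\tag{3}$$
> 4. **Update.** Let $p_{k+1}$ be the projection onto $[0,\bar p]$ of
> $$p_k+\alpha\min\{\hat\lambda_k-u^{\mathsf s},\ p_k\hat\lambda_k-u^{\mathsf r}\}.$$
>
> Once the stock is exhausted, post $\bar p$.

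### 4.2. Performance Analysis

#### 4.2.1. Motivation for the Review Periods

This paragraph is informal and is not used in the proofs. A period of length $\delta$ measures the sales rate to within about $\delta^{-1/2}$. Under Assumption 4, the cost $B_i$ is quadratic in the rate error. A following period of comparable length therefore costs $O(1)$. Lemma 2 also charges linearly for missing or overshooting a milestone, so periods must become short again as the date approaches. Geometric growth followed by geometric decay meets both needs with $O(\log n)$ periods.

#### 4.2.2. Definition of the Review Periods

Set
$$\omega=\alpha\kappa\underline\Lambda\,\underline K\in(0,1],\qquad\eta=\frac{\kappa\omega}{2P},\qquad\delta_*=C_\delta\log n,$$
where the constant $C_\delta$ is chosen in Appendix B. Let $q_j=\frac12(T_i-T_{i-1})(1+\eta)^{-j}$, and let $\nu$ be the largest integer with $q_\nu\ge\delta_*$. The review times are the two endpoints together with
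$$T_{i-1}+q_j\quad\text{and}\quad T_i-q_j,\qquad 0\le j\le\nu .$$
Thus $k^*=2\nu+1\lesssim\log n$.

**Theorem 1.** *Let the standing assumptions hold. There are constants $C_\delta$ and $n_0$, depending only on the dates and the known bounds, such that the following hold for $n\ge n_0$.*

*(i) $J_n^*-J_n^{\pi_f}\le nJ^d-J_n^{\pi_f}\le\mathscr C\sqrt n$.*

*(ii) On every fixed instance with $\gamma>0$, $J_n^*-J_n^{\pi_f}=o(\sqrt n)$.*

*(iii) If Assumption 4 also holds, then*
$$J_n^*-J_n^{\pi_f}\le\mathscr C\big(\log n+\sqrt n\,e^{-cn\gamma^2}\big).$$

The constants in (iii) do not deteriorate when targets tie or nearly tie, or when some $d_i$ or $\tilde\lambda_i$ is close to zero. The targets may therefore vary with $n$. The bound is logarithmic as soon as $\gamma^2\ge(\log n)/(2cn)$.

Let $\mathcal Y^*=\{y:\tilde{\mathcal L}_y=nJ^d\}$ and $\Gamma=-n^{-1/2}\,\mathbb E\min_{y\in\mathcal Y^*}\sum_iw_i^yN_i$. Neither depends on $n$.

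**Corollary 1 (Optimal Value).** *For a fixed instance satisfying the standing assumptions with $\gamma>0$,*
$$J_n^*=nJ^d-\Gamma\sqrt n+o(\sqrt n).$$
*Under Assumption 4, the remainder is $O(\log n)$. If some $i$ has $d_i>0$, $\tilde S(T_i)=X_i$, and $\tilde R(T_i)=Y_i$, then $\Gamma>0$. Otherwise $\Gamma=0$.*

## 5. Examples and Lower Bounds

In this section $F$ is uniform on $[0,1]$, $\Lambda\in[8,10]$, and
$$(\tau_1,\tau_2)=(1,2),\quad C=3,\quad(\xi_1,\xi_2)=(2,0),\quad\beta_{1,i}=25,\quad\beta_{2,i}=200.\tag{4}$$
For each choice of revenue targets below, the standing assumptions and Assumption 4 hold with $\sigma=1/2$ and $\underline\kappa=1/20$. Moreover,
$$r(\lambda)=\lambda-\lambda^2/\Lambda,\qquad(\tilde\lambda_1,\tilde\lambda_2)=(2,1),\qquad J^d=3-5/\Lambda .$$

### 5.1. Two Targets That Bind Together

Take $\Lambda=8$ and $(\zeta_1,\zeta_2)=(3/2,0)$. Both targets bind at the first date. Here $v_1=1/8$, and on $\mathcal Y^*$ we have $w_2=1$ and $w_1\in\{1,3/2\}$. Hence
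$$J_n^*=\frac{19n}{8}-\frac18\sqrt{\frac n\pi}+O(\log n).$$
The value of $\pi_f$ has the same expansion.

### 5.2. The Impact of Headroom

**Theorem 2.** *Consider (4) with $\zeta_1=0$. There are $c,\mathscr C>0$ such that the following hold for all large $n$ and every policy $\pi$ that does not depend on $\Lambda$.*

*(a) Let $\zeta_2=19/8$, and let $\gamma_0\ge0$ satisfy $n\gamma_0^2\le c\log n$. For some $\Lambda\in[8,10]$ with headroom at least $\gamma_0$,*
$$J_n^*-J_n^\pi\ge c\sqrt n\,e^{-\mathscr Cn\gamma_0^2}.$$

*(b) Let $\zeta_2=0$. For some $\Lambda\in[8,10]$, $J_n^*-J_n^\pi\ge c\log n$.*

The instances in (b) have headroom above $2$. If we enlarge $\mathscr C$ to at least $1/(2c)$, then $\sqrt n\,e^{-\mathscr Cn\gamma_0^2}\le1$ outside the range of (a). Hence, for every $\gamma_0\in[0,2]$, the worst-case regret over these instances with headroom at least $\gamma_0$ is
$$\gtrsim\ \log n+\sqrt n\,e^{-\mathscr Cn\gamma_0^2}.$$
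This has the form of Theorem 1(iii). At $\gamma_0=0$, it shows that the order in Theorem 1(i) is optimal. We do not claim a lower bound for every milestone schedule, and we have not optimized the constants.

## Appendix A. Proofs

**Proof of Lemma 1.** (a) We have $r'(0)=\bar p$. If $\bar\lambda\le\lambda^*-\sigma/2$, the claim follows from Assumption 3.

Otherwise $\tilde\lambda_1>\lambda^*-\sigma$. By Assumption 2, a revenue target then determines $\tilde\lambda_1$ in (2), so $r(\tilde\lambda_1)\le r(\lambda^*)-\sigma$. Since $r'\le\bar p$, it follows that $\bar\lambda<\lambda^*$ and $r(\bar\lambda)\le r(\lambda^*)-\sigma/2$. Concavity gives
$$r'(\bar\lambda)\ge\frac{r(\lambda^*)-r(\bar\lambda)}{\lambda^*-\bar\lambda}\ge1 .$$

(b) All rates after $T_i$ are at most $\tilde\lambda_i-d_i$. Therefore
$$X_j-\tilde S(t)\le\tilde S(T_j)-\tilde S(t)\le(T_j-t)\tilde\lambda_i-(T_j-T_i)d_i .$$
Divide by $T_j-t$. The revenue bound follows in the same way from $r(\tilde\lambda_{i+1})\le r(\tilde\lambda_i)-\kappa d_i$.

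(c) Since $\tilde\lambda_i>0$ is minimal, one of the inequalities in (2) is an equality. By (b), it has $j=i$. □

**Proof of Lemma 2.** Backward induction gives
$$w_i=1+\sum_{j\ge i}b_j,\qquad w_ig_i=\bar p-\sum_{j\ge i}a_j .$$
Thus $1\le w_i\le\bar p/\kappa$, $0\le a_i\le\bar p$, and $0\le b_i\le\bar p/\kappa$. These bounds and the condition on the penalties give $\Pi\le\mathcal L_y$ for every $y$.

In $\mathcal L_y$, revenue earned during interval $i$ has coefficient $w_i$, and sales during that interval have coefficient $-w_ig_i$. Hence
$$\mathcal L_y=\tilde{\mathcal L}_y+\sum_iw_i(M_i-B_i).\tag{A1}$$
Using $w_i\ge1$ and minimizing over $y$ proves the upper bound.

For the lower bound, choose $y_i$ on each sample path to be the target that attains the minimum in $G_i$. Then $\mathcal L_y-\Pi$ is the sum of $\sum_i(a_i+b_i)G_i$, the term $\bar p(X_m-S(T_m))^+$, and the milestone penalties in $\Pi$. Each shortfall at date $i$ is at most $G_i^-$, and $a_i+b_i\lesssim g_{i+1}-g_i$. Finally, (A1) gives $\mathcal L_y\ge H(M)-(\bar p/\kappa)\sum_iB_i$. □

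**Proof of Lemma 3.** Condition on the history at $T_{i-1}$. Let $W$ be standard normal, and put
$$V(t)=A^2+v_i(T_i-t),\qquad u(t,x)=\mathbb E_Wf\big(x+\sqrt{V(t)}\,W\big).$$
Then $u_t=-\frac12v_iu_{xx}$. Gaussian integration by parts gives $|u_{xx}|\lesssim V^{-1/2}$ and $|u_{xxx}|\lesssim V^{-1}$.

At price $p$, the martingale defining $M_i$ has jumps of size $p-g_i$ at rate $\lambda=\lambda(p)$. Dynkin's formula and Taylor's theorem give
$$\big|\mathbb Eu(T_i,M_i)-u(T_{i-1},0)\big|\lesssim\mathbb E\int_{T_{i-1}}^{T_i}\Big[\frac{|\lambda(p-g_i)^2-v_i|}{V^{1/2}}+\frac{\lambda|p-g_i|^3}{V}\Big]dt.\tag{A2}$$

Write $\Delta=|\lambda-\tilde\lambda_i|\le\bar\Lambda$. We have $|p-\tilde p_i|\lesssim\Delta$. For $p\ge p^*$ this follows from Assumption 3, and for $p<p^*$ it holds because $\Delta\ge\sigma'$. Also $\tilde p_i-g_i=\tilde\lambda_i/(\Lambda F'(\tilde p_i))\asymp\tilde\lambda_i$, so $v_i\asymp\tilde\lambda_i^3$. Consequently,
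$$|\lambda(p-g_i)^2-v_i|\lesssim\Delta\tilde\lambda_i^2+\Delta^2,\qquad\lambda|p-g_i|^3\lesssim v_i+\Delta^2 .$$
Now use $V\ge A^2\ge1$ and $\Delta\tilde\lambda_i^2V^{-1/2}\le\Delta^2/A+A\tilde\lambda_i^4/V$. The integrand in (A2) is $\lesssim\Delta^2/A+Av_i/V$, and $\int v_i/V\,dt\lesssim\log(2+n/A^2)$.

Replacing $u(T_i,M_i)$ by $f(M_i)$ and $u(T_{i-1},0)$ by $\mathbb Ef(N_i)$ costs at most $2A$. Removing the conditioning proves the first claim.

For the second, replace $M_m,M_{m-1},\dots,M_1$ in that order. At step $i$, apply the first claim to
$$x\mapsto\mathbb E_NH(M_1,\dots,M_{i-1},x,N_{i+1},\dots,N_m),$$
which is $(\bar p/\kappa)$-Lipschitz. □

**Proof of Proposition 1.** Taking $y\in\mathcal Y^*$ in (A1) shows that every policy satisfies
$$J_n^\pi\le nJ^d-\sum_i\mathbb EB_i.\tag{A3}$$
Lemmas 2 and 3 also give
$$J_n^\pi\le J_n^g-\sum_i\mathbb EB_i+\mathscr C\big[Q/A+A\log(2+n/A^2)\big].\tag{A4}$$

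Fix an instance and $\epsilon>0$. The convex function $D_i$ vanishes only at $\tilde\lambda_i$, so $(\lambda-\tilde\lambda_i)^2\le\epsilon^2+C_\epsilon D_i(\lambda)$ for some $C_\epsilon$. Take $A=\epsilon\sqrt n$ in (A4). For large $n$, the negative term absorbs the contribution of $C_\epsilon D_i$. Uniformly over policies,
$$J_n^\pi\le J_n^g+\mathscr C\epsilon\log(2+\epsilon^{-2})\sqrt n .$$
Let $\epsilon\downarrow0$.

Under Assumption 4,
$$D_i(\lambda)\asymp(\lambda-\tilde\lambda_i)^2\quad\text{on }[0,\Lambda].\tag{A5}$$
On $[0,\lambda^*]$ this follows by integration. Beyond $\lambda^*$ it follows because $D_i$ is increasing and bounded and $\lambda^*-\tilde\lambda_i\ge\sigma'$. Hence $Q\lesssim\sum_i\mathbb EB_i$. Taking a large constant $A$ in (A4) completes the proof. □

**Proof of Corollary 1.** For $y\notin\mathcal Y^*$, the difference $\tilde{\mathcal L}_y-nJ^d$ is a fixed positive multiple of $n$. Gaussian tail bounds then give $J_n^g=nJ^d-\Gamma\sqrt n+o(1)$. The expansions follow from Proposition 1 and the lower bounds on $J_n^{\pi_f}$ obtained from (B8) below.

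A pattern belongs to $\mathcal Y^*$ exactly when it selects a binding target at every $i$ with $d_i>0$. If each such choice is unique, then $w^y$ is constant on $\mathcal Y^*$, and $\Gamma=0$. Otherwise two patterns in $\mathcal Y^*$ have different values of $w_i$ at an index with $d_i>0$, and hence with $v_i>0$. Their linear forms are centered and differ almost surely. Their minimum therefore has negative mean. □

## Appendix B. Proof of Theorem 1

### Overview

We first run $\pi_f$ without the stock limit and bound the error terms in Lemma 2. We restore the limit in the last step, which is the only place where headroom enters. The central estimates are as follows.

**Lemma 4.** *Under the standing assumptions, for suitable $C_\delta$ and $n\ge n_0$, the run without the stock limit satisfies, for each $i$,*
$$\mathbb Ez(T_i)+\mathbb E\int_{T_{i-1}}^{T_i}|\lambda_t-\tilde\lambda_i|\,dt\lesssim\sqrt n,\qquad Q+\mathbb EG_i^-+d_i\,\mathbb EG_i^+\lesssim\log n,$$
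*where $z(t)=\max\{|S(t)-\tilde S(t)|,|R(t)-\tilde R(t)|\}$.*

The next three subsections prove this lemma.

### Preliminaries

Let $s_k=T_i-t_k$ and $\rho=1-\omega/2$. Then $\rho\ge1/2$ and $\rho(1+\eta)<1$. Take $n$ large enough that $\delta_*\le\sqrt n$ and $4\delta_*\le\eta(T_i-T_{i-1})$ for all $i$. Until $C_\delta$ is fixed below, implicit constants do not depend on it.

The definition of the review times gives
$$\eta\delta_*\le\delta_k\le s_k,\quad \delta_0=s_{k^*}\le2\delta_*,\quad\delta_k\le\eta s_{k+1}\ \ (k<k^*),\quad\delta_k\lesssim(1+\eta)^{k-l}\delta_l\ \ (l\le k).\tag{B1}$$
In particular, $\sum_k\delta_k\rho^k\lesssim\delta_*$. With $\chi_l=\sqrt{\delta_l}+\delta_l\rho^l$, we also have, for $k\le k^*$,
$$\sum_{l<k}\frac{\chi_l}{s_{l+1}}\lesssim s_k^{-1/2},\qquad\sum_{l\ge k}\chi_l\lesssim s_k^{1/2}.\tag{B2}$$
Indeed, the terms with $l\le\nu$ have $s_{l+1}\asymp n$ and $\sum_{l\le\nu}\chi_l\lesssim\sqrt n$. For $l>\nu$, we have $\rho^l\le(1+\eta)^{-\nu}\lesssim n^{-1/2}$. So $\chi_l\lesssim\sqrt{s_l}$ there, and $s_l$ decreases geometrically.

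Write $\lambda_k=\lambda(p_k)$ and $\varepsilon_k=\hat\lambda_k-\lambda_k$. Given the past, $\delta_k\hat\lambda_k$ is Poisson with mean $\delta_k\lambda_k$. Let $\mathcal A$ be the event that
$$|\varepsilon_k|\le(16\bar\Lambda\log n/\delta_k)^{1/2}$$
in every period of every interval. If $C_\delta\ge16/(\eta\bar\Lambda)$, Bernstein's inequality bounds each failure probability by $2n^{-4}$. Thus $\mathbb P(\mathcal A^c)\lesssim n^{-3}$.

Every random quantity in Lemma 4 has $L^2$ norm $\lesssim n$. By Cauchy–Schwarz, $\mathcal A^c$ contributes $O(1)$ to each expectation. It therefore suffices to work on $\mathcal A$. We use the seminorm
$$\|\Xi\|=\max\Big\{\big(\mathbb E[\Xi^2\mathbf 1_{\mathcal A}]\big)^{1/2},\ \sup_{\mathcal A}|\Xi|/\sqrt{\log n}\Big\},$$
for which $\|\varepsilon_k\|\lesssim\delta_k^{-1/2}$.

Extend $r$ from $[0,\bar\lambda]$ to $\mathbb R$ by its tangents at the endpoints, and let $\varphi$ be the inverse of the extension. For $t\in[T_{i-1},T_i)$, use (3) to define the target rate
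$$\theta(t,S,R)=\max\{u^{\mathsf s},\varphi(u^{\mathsf r})\}\ge0 .$$
Let $\theta_k$ be its value at review $k$. It has three properties.

- It is Lipschitz in $(S,R)$ for the maximum norm, with constant $1/(\kappa(T_i-t))$.
- It equals $\tilde\lambda_i$ at $(T_{i-1},\tilde S(T_{i-1}),\tilde R(T_{i-1}))$, by (2).
- If $\theta\le\bar\lambda$, it stays constant when the state moves at velocity $(\theta,r(\theta))$. A required rate equal to $\theta$ is unchanged by this motion, and a smaller one decreases.

### Relation to the Deterministic Paths

We use induction on $i$. The hypothesis is that $\|z(T_{i-1})\|\lesssim\sqrt n$ and that $\lambda_0\le\bar\lambda$ on $\mathcal A$. It holds for $i=1$, since the initial price is $\bar p$. Define
$$E_0=\bar\Lambda+|\varepsilon_0|,\qquad E_{k+1}=\rho E_k+|\varepsilon_k|+|\varepsilon_{k+1}|,$$
$$\Theta_0=\frac{z(T_{i-1})}{\kappa s_0},\qquad\Theta_{k+1}=\Theta_k+\frac{P\delta_kE_k}{\kappa s_{k+1}},$$
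$$U_k=Ps_k\Theta_k+P\sum_{l\ge k}\delta_l(E_l+\Theta_l).$$
From (B1), (B2), and $\rho(1+\eta)<1$, we obtain in turn
$$\|E_k\|\lesssim\rho^k+\delta_k^{-1/2},\qquad\|\Theta_k\|\lesssim s_k^{-1/2},\qquad\|U_k\|\lesssim s_k^{1/2}.\tag{B3}$$
On $\mathcal A$, therefore, $\Theta_k+|\varepsilon_k|\lesssim C_\delta^{-1/2}$. The constants in the $m$ induction steps do not depend on $C_\delta$. We can thus fix $C_\delta$ so that, in every interval,
$$\Theta_k+|\varepsilon_k|\le\omega\sigma'/2\quad\text{on }\mathcal A.\tag{B4}$$

We claim that on $\mathcal A$, for all $k\le k^*$,
$$\lambda_k\le\bar\lambda,\qquad|\theta_k-\tilde\lambda_i|\le\Theta_k,\qquad|\lambda_k-\theta_k|+|\varepsilon_k|\le E_k.\tag{B5}$$
By (B4), the middle inequality implies $\theta_k\le\bar\lambda-\sigma'/2$. The case $k=0$ follows from the induction hypothesis and the first two properties of $\theta$. Suppose that (B5) holds at some $k<k^*$.

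*Movement of the target.* The state increment in period $k$ is $\delta_k(\lambda_k+\varepsilon_k,\ r(\lambda_k)+p_k\varepsilon_k)$. In each coordinate, it differs from $\delta_k(\theta_k,r(\theta_k))$ by at most $P\delta_kE_k$. The first and third properties of $\theta$, together with (B1), give
$$|\theta_{k+1}-\theta_k|\le\frac{P\delta_kE_k}{\kappa s_{k+1}}\le\frac\omega2E_k.\tag{B6}$$
This proves the middle inequality of (B5) at $k+1$.

*Movement of the price.* Without estimation error, the feedback signal would be
$$\phi=\min\{\lambda_k-u^{\mathsf s},\ r(\lambda_k)-u^{\mathsf r}\}.$$
The extension of $r$ has slopes in $[\kappa,P]$, and $1\in[\kappa,P]$. Hence $\phi$ equals $\lambda_k-\theta_{k+1}$ times a number in $[\kappa,P]$.

By Assumption 3 and the choice of $\alpha$, the price $p'=p_k+\alpha\phi$ lies between $p_k$ and the price that induces $\theta_{k+1}$. Moreover,
$$\lambda(p')=(1-\omega')\lambda_k+\omega'\theta_{k+1}\quad\text{for some }\omega'\in[\omega,1].$$
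In particular, $\lambda(p')\le\bar\lambda-\omega\sigma'/2$.

The actual update satisfies $|p_{k+1}-p'|\le|\varepsilon_k|/(\bar\Lambda\bar K)$. Assumption 3 and (B4) then give $\lambda_{k+1}\le\bar\lambda$ and $|\lambda_{k+1}-\lambda(p')|\le|\varepsilon_k|$. With (B6),
$$|\lambda_{k+1}-\theta_{k+1}|\le(1-\omega)E_k+\tfrac\omega2E_k+|\varepsilon_k|=\rho E_k+|\varepsilon_k| .$$
This proves (B5).

By (B5), the state increment in period $k$ differs from its deterministic counterpart by at most $P\delta_k(E_k+\Theta_k)$. Thus, for all $k\le k^*+1$,
$$z(t_k)\le U_{-1}:=z(T_{i-1})+U_0,\qquad\|U_{-1}\|\lesssim\sqrt n .$$
The last price is carried forward, so the induction on $i$ is complete.

Finally, $|\lambda_k-\tilde\lambda_i|\le E_k+\Theta_k$ on $\mathcal A$, and
$$\sum_k\delta_k\|E_k+\Theta_k\|\lesssim\sqrt n,\qquad\sum_k\delta_k\|E_k+\Theta_k\|^2\lesssim k^*+\delta_*\lesssim\log n .$$
This proves all the bounds in Lemma 4 except those on $G_i$.

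### Shortfall and Overshoot at a Milestone

At the last review, $\theta_{k^*}\le\bar\lambda$ and $s_{k^*}\le2\delta_*$. The sales and revenue still needed at $T_i$ are therefore at most $2P\bar\lambda\delta_*$. Hence $G_i^-\lesssim\log n$ on $\mathcal A$.

For the overshoot, assume $d_i>0$. Call review $k$ *local* if $\theta_k$ equals $(X_i-S(t_k))/s_k$ or $\varphi((Y_i-R(t_k))/s_k)$.

If review $k$ is local, moving at velocity $(\theta_k,r(\theta_k))$ would meet one target at $T_i$ exactly. The actual endpoint is within $U_k$ of that endpoint, so $G_i^+\le U_k$. Lemma 1(c) also gives $G_i^+\le z(T_i)\le U_{-1}$, whether or not any review is local.

If review $k$ is not local, there are two cases. If $\theta_k=0$, then $d_i\le\tilde\lambda_i\le\Theta_k$. Otherwise a target with $j>i$ determines $\theta_k$. Its required sales or revenue rate differs from the one in Lemma 1(b) by $\lesssim z(t_k)/n$. In both cases,
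$$d_i\lesssim W_k:=\Theta_k+z(t_k)/n,\qquad\|W_k\|\lesssim s_k^{-1/2}.$$

Apply these bounds at the first review that is not local, if there is one. This gives, on $\mathcal A$,
$$d_iG_i^+\lesssim U_{k^*}+\sum_{k=0}^{k^*}W_kU_{k-1}.$$
Since $s_{k-1}\le(1+\eta)s_k$ for $k\ge1$, and $s_0\asymp n$, each product satisfies $\|W_k\|\,\|U_{k-1}\|\lesssim1$. Cauchy–Schwarz yields
$$d_i\,\mathbb E[G_i^+\mathbf 1_{\mathcal A}]\lesssim\sqrt{\delta_*}+k^*\lesssim\log n .$$
This completes the proof of Lemma 4. □

### Final Performance Analysis

Couple the actual run $(S^\circ,R^\circ)$ with the unlimited run, so that they agree until the stock is exhausted. Then
$$S^\circ=\min\{S,nC\},\qquad R^\circ(T_i)=\min\{R(T_i),R^\circ(T_m)\},$$
$$R^\circ(T_m)\ge R(T_m)-\bar p\,(S(T_m)-nC)^+\ge\Pi .$$
The sales penalties are the same in both runs, and the terminal one is at most $\beta_{1,m}G_m^-$. Each revenue shortfall grows by at most $(\max_jY_j-\Pi)^+$. Since $\max_jY_j=nJ^d-n\gamma$,
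$$J_n^{\pi_f}\ge\mathbb E\Pi-\beta_{1,m}\mathbb EG_m^--\mathscr C\,\mathbb E(nJ^d-n\gamma-\Pi)^+.\tag{B7}$$

*Part (i).* The payoff $\Pi$ is a Lipschitz function of the states at the milestones, and it equals $nJ^d$ on the deterministic path. So $\mathbb E|\Pi-nJ^d|\lesssim\sum_i\mathbb Ez(T_i)\lesssim\sqrt n$. Combine this with (B7) and $J_n^*\le nJ^d$.

*Parts (ii) and (iii).* Let $\mathcal D=\sum_i[B_i+(g_{i+1}-g_i)G_i^++G_i^-]$. Lemma 2 gives
$$\Pi\ge H(M)-\mathscr C\mathcal D\ge nJ^d-\frac{\bar p}{\kappa}\sum_i|M_i|-\mathscr C\mathcal D .$$
The martingale defining $M_i$ has jumps bounded by $\bar p$ and predictable variation $\lesssim n$. Also $\gamma\lesssim1$. Bernstein's inequality for martingales and Cauchy–Schwarz give
$$\mathbb E\Big(\frac{\bar p}{\kappa}\sum_i|M_i|-n\gamma\Big)^+\lesssim\sqrt n\,e^{-cn\gamma^2}.$$
Lemma 3 with $A=1$ and Lemma 4 give $\mathbb EH(M)\ge J_n^g-\mathscr C\log n$. Substituting in (B7),
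$$J_n^{\pi_f}\ge J_n^g-\mathscr C\big(\log n+\mathbb E\mathcal D+\sqrt n\,e^{-cn\gamma^2}\big).\tag{B8}$$

Under Assumption 4, we have $g_{i+1}-g_i\le\bar\mu d_i$, and (A5) gives $\sum_i\mathbb EB_i\lesssim Q$. Lemma 4 then yields $\mathbb E\mathcal D\lesssim\log n$. Proposition 1 proves (iii).

For (ii), fix an instance. The difference $g_{i+1}-g_i$ vanishes when $d_i=0$, so it is at most an instance-dependent multiple of $d_i$. For each $\epsilon>0$, differentiability and boundedness of $r$ give
$$D_i(\lambda)\le\epsilon|\lambda-\tilde\lambda_i|+C_\epsilon(\lambda-\tilde\lambda_i)^2 .$$
Lemma 4 now yields $\mathbb E\mathcal D=o(\sqrt n)$. Proposition 1 and (B8) prove (ii). □

## Appendix C. Proof of Theorem 2

### Preliminaries

Let $a=g_2-g_1=2/\Lambda\in[1/5,1/4]$. Let $h=2n-S(n)$ be the signed shortfall at the first date, and let $I=3n-S(2n)$ be the leftover stock. The definitions of $M_i$ and $B_i$ give
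$$R(2n)=nJ^d+M_1+M_2-B_1-B_2+ah-g_2I.\tag{C1}$$
Here $\mathbb E(B_1+B_2)=Q/\Lambda$, $v_1=8/\Lambda^2$, and $v_2=1/\Lambda^2$.

Fix a policy that does not depend on $\Lambda$. The likelihood ratio of $\Lambda$ to $\Lambda'$ for the history up to $t$ is
$$(\Lambda/\Lambda')^{S(t)}\exp\Big\{-(\Lambda-\Lambda')\int_0^t(1-p(s))\,ds\Big\}.$$
Its square is the likelihood ratio of $\Lambda^2/\Lambda'$ to $\Lambda'$, multiplied by a factor of at most $\exp\{t(\Lambda-\Lambda')^2/\Lambda'\}$. By Cauchy–Schwarz, every event $\mathcal E$ determined by time $t$ satisfies
$$\mathbb P_\Lambda(\mathcal E)^2\le e^{t(\Lambda-\Lambda')^2/8}\,\mathbb P_{\Lambda'}(\mathcal E).\tag{C2}$$

### Part (a)

*Step 1: The decision at the first date.* Here $\gamma=5/8-5/\Lambda$. Put $x=n\gamma+M_1-B_1$ and $f(u)=u-200u^-$. By (C1), the payoff is
$$Y_2+f(x+ah+M_2-B_2-g_2I)-25h^+.\tag{C3}$$
For real $x$ and $h$, define $\Phi(x,h)=\mathbb Ef(x+ah+N_2)-25h^+$ and $\Phi^*(x)=\max_h\Phi(x,h)$. For $h\ne0$,
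$$\partial_h\Phi=a+200a\,\mathbb P(N_2<-x-ah)-25\cdot\mathbf 1\{h>0\}.$$
Chebyshev's inequality gives $\mathbb P(|N_2|\ge\sqrt n/2)\le1/16$. Therefore
$$\partial_h\Phi\ge12\ \text{ if }x+ah\le-\tfrac12\sqrt n,\qquad\partial_h\Phi\le-12\ \text{ if }x+ah\ge\tfrac12\sqrt n\text{ and }h>0.\tag{C4}$$
The maximizer is $h^*(x)=(x^*-x)^+/a$, where $x^*$ solves $a+200a\,\mathbb P(N_2<-x^*)=25$. By (C4), $|x^*|\le\sqrt n/2$. The function $\Phi^*$ is nondecreasing and $201$-Lipschitz.

*Step 2: An informed policy.* We show that
$$J_n^*\ge Y_2+\mathbb E\Phi^*(n\gamma+N_1)-\mathscr Cn^{1/3}.\tag{C5}$$
Let $L=n^{2/3}$, and ignore the stock limit at first. Use the following rates.

- Until $n-L$, use rate $2$. Let $M_1'$ be the part of $M_1$ accrued by then, and set $h^\circ=h^*(n\gamma+M_1')$.
- Until $n$, use $(2n-h^\circ-S(n-L))/L$, projected onto $[0,4]$.
- Until $2n-L$, use rate $1$.
- Until $2n$, use $(3n-S(2n-L))/L$, projected onto $[0,4]$.

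Since $\gamma\ge0$, we have $\mathbb E(h^\circ)^2\lesssim n$, and hence $\mathbb Eh^2\lesssim n$. Before projection, each corrected rate therefore differs from $\tilde\lambda_i$ by some $\Delta$ with $\mathbb E\Delta^2\lesssim n/L^2$. Projection changes it by at most $(|\Delta|-1)^+\le\Delta^2$. It follows that
$$Q+\mathbb E|h-h^\circ|+\mathbb E|I|+\mathbb E|M_1-M_1'|\lesssim n/L+\sqrt L\lesssim n^{1/3}.$$

Imposing the stock limit costs $\lesssim\mathbb E|I|$. In (C3), we may thus drop $B_1$, $B_2$, and $I$, and replace $h$ by $h^*(n\gamma+M_1)$, at expected cost $\lesssim n^{1/3}$. Applying Lemma 3 with $A=n^{1/4}$, first to $M_2$ and then to $M_1$, proves (C5).

*Step 3: Any policy with small regret.* Suppose that the regret of $\pi$ at $\Lambda$ is at most $\sqrt n$. Theorem 1(i) and (A3) imply $Q\lesssim\sqrt n$. Lemma 3 with $A=n^{1/4}$ then has error $\lesssim n^{1/3}$.

Since $B_2,I\ge0$, (C3) gives $J_n^\pi\le Y_2+\mathbb E\Phi(x,h)+\mathscr Cn^{1/3}$. Since $B_1\ge0$, we also have $\mathbb E\Phi^*(x)\le\mathbb E\Phi^*(n\gamma+N_1)+\mathscr Cn^{1/3}$. With (C5),
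$$J_n^*-J_n^\pi\ge\mathbb E[\Phi^*(x)-\Phi(x,h)]-\mathscr Cn^{1/3}.\tag{C6}$$

Now apply Lemma 3 to the function that equals one below $-n\gamma-3\sqrt n$, equals zero above $-n\gamma-2\sqrt n$, and is linear in between. It is $n^{-1/2}$-Lipschitz, so
$$\mathbb P(x\le-2\sqrt n)\ge\mathbb P(N_1\le-n\gamma-3\sqrt n)-\mathscr Cn^{-1/6}\ge c\,e^{-\mathscr Cn\gamma^2}-\mathscr Cn^{-1/6}.\tag{C7}$$

*Step 4: Two nearby markets.* Let $\Lambda_0$ have headroom $\gamma_0$, and set $1/\Lambda_1=1/\Lambda_0-2/\sqrt n$. For large $n$, both lie in $[8,10]$, and $\Lambda_1$ has the larger headroom. If either regret exceeds $\sqrt n$, we are done. Otherwise Step 3 applies to both. Superscripts $0$ and $1$ indicate the market in which a quantity is evaluated.

In terms of the observed history, the projected revenue surplus $\Sigma=x+ah$ is
$$\Sigma=R(n)-Y_2+n+h-(n+2h)/\Lambda .$$
Hence $\Sigma^1\ge\Sigma^0+2\sqrt n$ on every history with $h\ge0$. Split $\mathcal E=\{x^0\le-2\sqrt n\}$ into $\mathcal E_0=\mathcal E\cap\{\Sigma^0\le-\sqrt n\}$ and $\mathcal E_1=\mathcal E\setminus\mathcal E_0$.

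- On $\mathcal E_0$, raising $h$ by $\sqrt n$ increases $\Phi$ in market $0$ by at least $12\sqrt n$, by (C4).
- On $\mathcal E_1$, we have $h>4\sqrt n$ and $\Sigma^1>\sqrt n$. Lowering $h$ by $\sqrt n$ increases $\Phi$ in market $1$ by at least $12\sqrt n$.

Since $|\Lambda_1-\Lambda_0|\le200/\sqrt n$, (C6) and (C2) show that the two regrets sum to at least
$$12\sqrt n\,[\mathbb P_{\Lambda_0}(\mathcal E_0)+\mathbb P_{\Lambda_1}(\mathcal E_1)]-\mathscr Cn^{1/3}\ \ge\ c\sqrt n\,\mathbb P_{\Lambda_0}(\mathcal E)^2-\mathscr Cn^{1/3}.$$
Choose the constant in the condition on $\gamma_0$ so small that the exponential in (C7) is at least $n^{-1/24}$. For large $n$, the error terms in (C7) and in the last display are then negligible. This proves (a). □

### Part (b)

Let $V(t,k)$ be the optimal informed value from time $t$ with $k\ge0$ units in stock. The penalty at time $n$ is $25(k-n)^+$. Put $\Delta_k(t)=V(t,k)-V(t,k-1)$ for $k\ge1$, and $\Delta_0=1$. Between milestones, $V(t,0)=0$ and the Bellman equation is
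$$-\partial_tV(t,k)=\mathcal H(\Delta_k),\qquad\mathcal H(u)=\max_{0\le\lambda\le\Lambda}\{r(\lambda)-\lambda u\}.$$

*Step 1: Concavity in the stock.* This extends a property proved by Gallego and van Ryzin (1994). Let $e_k=\Delta_{k-1}-\Delta_k$ for $k\ge1$. The function $\mathcal H$ is nonincreasing and $\Lambda$-Lipschitz, and $\mathcal H(1)=0$. In reversed time, therefore,
$$\dot e_k=c_{k-1}(t)\,e_{k-1}-c_k(t)\,e_k$$
for coefficients $c_k(t)\in[0,\Lambda]$, where the first term is absent for $k=1$. By induction on $k$, this equation preserves nonnegativity. The terminal values of $e_k$ are nonnegative, and subtracting the convex nondecreasing penalty can only increase them. So $V(t,\cdot)$ is concave.

*Step 2: Early marginal values.* For $t\le n^{1/3}$ and $|k-3n|\le2n^{3/4}$,
$$V(t,k)=nJ^d+g_1(k-3n)+O(\sqrt n).$$
Indeed, starting from $(t,k)$, identity (C1) gains the term $g_1(k-3n)+O(t)$, where $h$ is the stock at time $n$ minus $n$. The upper bound follows from $ah\le25h^+$ and $I\ge0$. For the lower bound, use the constant rates $(k-n)/(n-t)$ and $1$ on the two intervals. Without the stock limit, they give $B_1+B_2+\mathbb E|h|+\mathbb E|I|\lesssim\sqrt n$. Imposing the limit costs at most $\mathbb E|I|$.

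By concavity, $\Delta_k$ lies between the forward and backward difference quotients with step $\lfloor n^{3/4}\rfloor$. Hence
$$|\Delta_k(t)-g_1|\lesssim n^{-1/4}\qquad\text{for }t\le n^{1/3},\ |k-3n|\le n^{3/4}.$$

*Step 3: Regret and estimation error.* By Dynkin's formula,
$$J_n^*-J_n^\pi=\mathbb E\int_0^{2n}\big[\mathcal H(\Delta)-r(\lambda_t)+\lambda_t\Delta\big]dt,$$
where $\Delta$ is evaluated at the current time and stock. The integrand is nonnegative. When $|\Delta|\le1$, it equals $\Lambda(p(t)-(1+\Delta)/2)^2$.

We have $(1+g_1)/2=1-2/\Lambda$. Markov's inequality gives $\mathbb P(S(n^{1/3})>n^{3/4})\lesssim n^{-5/12}$. With Step 2,
$$J_n^*-J_n^\pi\ge4\int_1^{n^{1/3}}\mathcal M(t,\Lambda)\,dt-\mathscr C,\qquad \mathcal M(t,\Lambda)=\mathbb E_\Lambda\big(p(t)-1+2/\Lambda\big)^2.\tag{C8}$$

For $t\ge1$ and $\Lambda\in[8,9]$, let $\Lambda'=\Lambda+t^{-1/2}$. The prices $1-2/\Lambda$ and $1-2/\Lambda'$ differ by at least $t^{-1/2}/50$. Let $\mathcal E$ be the event that $p(t)$ is closer to the first of them. By (C2), either $\mathbb P_\Lambda(\mathcal E^c)\ge1/2$ or $\mathbb P_{\Lambda'}(\mathcal E)\ge e^{-1/8}/4$. In both cases,
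$$\mathcal M(t,\Lambda)+\mathcal M(t,\Lambda')\ge c/t .$$
Integrating over $\Lambda\in[8,9]$ gives $\int_8^{10}\mathcal M(t,\Lambda)\,d\Lambda\ge c/(2t)$. The average over $\Lambda\in[8,10]$ of the right side of (C8) is therefore $\gtrsim\log n$ for large $n$. This proves (b). □
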